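# Random Utility and Limited Consideration without a Dominated Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguiar, Boccardi, Kashaev and Kim (2023) characterize and identify models of random consideration with heterogeneous preferences, assuming that everyone ranks a default option last. This paper removes that assumption for logit attention, the model their experiment does not reject. There are $n$ items and $k$ attention frames, each with its own unknown attention-index. Attention and full-consideration choice probabilities are globally identified at almost every parameter value if and only if $(k-1)n2^{n-1}>k(2^n-1)$. Thus the minimal number of frames is five with two items, three with three items, and two with four or more. With at least three frames, identification holds for every preference distribution satisfying a pairwise heterogeneity condition and almost every attention-index. In contrast, no number of frames identifies elimination by aspects.

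## 1. Introduction

A decision maker (DM) who keeps a default option may have overlooked the alternatives, or may have examined them and found them worse. The two explanations have opposite welfare implications. Following Manzini and Mariotti (2014) and Brady and Rehbeck (2016), models of random consideration usually rule out the second by assumption.

Aguiar, Boccardi, Kashaev and Kim (2023, henceforth ABKK) use this assumption to take such models to a heterogeneous population. If the default is dominated, its choice probability does not depend on preferences and can be inverted to recover attention. Their characterization and identification results (Theorems 1–3) rest on this inversion. Their sensitivity analysis lets attentive DMs choose the default, but with a probability specified by the analyst.

This paper leaves the distribution of preferences, including the rank of the default, unrestricted. It uses only the data that ABKK collect: choice probabilities across menus and across frames that shift attention but not preferences. No frame needs to induce full attention, and the effect of each frame is unknown.

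For the logit attention model (LA), I first reduce the characterization problem to the choice of one number per item (Theorem 1). The main result, Theorem 2, then determines exactly how many items and frames are needed for generic global identification. ABKK's design, with five items and three frames, is above the threshold. In that design, whether the default is dominated can generically be learned from the choice probabilities. With five frames there is a closed form (Proposition 1). No such theorem can hold for all of ABKK's link functions, because it fails for elimination by aspects (Proposition 2).

The closest work besides ABKK is Gibbard (2021), to whom the idea of replacing an assumption on the default by a second frame is due. He shows that his model of random utility with consideration sets is not identified from ordinary choice probabilities, and is identified from an enriched dataset with two frames. Here every frame has an arbitrary unknown index on all $2^n$ consideration sets, and identification comes from interactions between items in these indices (see Example 1). I know of no earlier identification result for this setting.

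Other work uses different restrictions or data. Horan (2019) studies the role of the default under a single preference. Kashaev and Aguiar (2022) allow attention to depend on preferences and obtain partial identification. Cattaneo, Cheung, Ma and Masatlioglu (2026) use an observed list order. Dardanoni, Manzini, Mariotti and Tyson (2020) use joint choices on three occasions. Abaluck and Adams-Prassl (2021) and Barseghyan, Molinari and Thirkettle (2021) use variation in attributes. The proofs below work at points with algebraically independent coordinates, a standard device in, for example, rigidity theory (Connelly, 2005).

**Outline.** Section 2 presents the model and its characterization. Section 3 studies identification from frames. Section 4 concludes. Proofs are in the appendix.

## 2. Environment – Model

Let $X$ be a set of $n\ge1$ items, $o\notin X$ the default, and $F$ a set of $k\ge 1$ frames. For each $f\in F$ and each menu $A\subseteq X$, the analyst knows the distribution $p_f(\cdot,A)$ of choices from $A\cup\{o\}$. Call this dataset $P$. Braces are often omitted, so $ab$ stands for $\{a,b\}$.

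### 2.1. Random Behavioral Model with an Unrestricted Default

Let $\pi$ be a distribution over the linear orders on $X\cup\{o\}$. For $a\in D\cup\{o\}$, let $p_\pi(a,D)$ be the probability that $a$ is best in $D\cup\{o\}$. Write
$$Q_D=p_\pi(\cdot,D)\in\mathbb R^{X\cup\{o\}},\qquad t_a=p_\pi(a,\{a\})=\pi(a\succ o).$$
A DM draws a consideration set $D\subseteq A$ independently of her preference and picks the best element of $D\cup\{o\}$.

**Definition 1 (LA representation).** Let $\eta=(\eta_f)_{f\in F}$, where $\eta_f:2^X\to(0,\infty)$ is normalized by $\eta_f(\emptyset)=1$. The pair $(\pi,\eta)$ *represents* $P$ if
$$p_f(\cdot,A)=\frac{\sum_{D\subseteq A}\eta_f(D)Q_D}{\sum_{D\subseteq A}\eta_f(D)}\qquad\text{for all }f\in F,\ A\subseteq X.\tag{1}$$

As in ABKK, $\pi$ does not depend on the frame. Their LA model is the special case in which $t_a=1$ for all $a$.

**Definition 2 (Identification).** The pair $(\pi,\eta)$ is *identified* if every $(\pi',\eta')$ representing the same dataset has $\eta'=\eta$ and $p_{\pi'}=p_\pi$.

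This is the conclusion of ABKK's Theorem 3. The distribution $\pi$ itself is generally not unique, even under full consideration (Fishburn, 1998). The following standard fact gives the number of preference parameters.

**Lemma 1.** *The vectors $(p_\pi(a,D))_{a\in D\subseteq X}$ form a polytope with nonempty interior in $\mathbb R^{n2^{n-1}}$. Every $\pi$ with full support is mapped to the interior, and the preimage of a null set is null.*

### 2.2. Characterization of the Model

The probability of choosing the default no longer reveals attention. However, once $t=(t_a)_{a\in X}$ is given, the frames determine everything else, one menu at a time. For a vector $v$, let $|v|$ be the sum of its entries.

**Definition 3 (Calibration at $t$).** Fix $t\in(0,1]^X$. Let $Q^t_\emptyset$ be the point mass at $o$, and let $Q^t_a$ put mass $t_a$ on $a$ and $1-t_a$ on $o$. Set
$$\eta^t_f(\emptyset)=1,\qquad \eta_f^t(a)=\frac{p_f(a,\{a\})}{t_a-p_f(a,\{a\})}.$$
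For $|A|\ge2$, put $R^f=\sum_{D\subsetneq A}\eta^t_f(D)Q^t_D$ and solve the linear system
$$Q-\omega_f\big(|R^f|\,p_f(\cdot,A)-R^f\big)=p_f(\cdot,A),\qquad f\in F,\tag{2}$$
for $Q$ and $(\omega_f)_f$. Set $Q^t_A=Q$ and $\eta^t_f(A)=1/\omega_f$. The calibration is *well-defined* if each system has exactly one solution and every $\eta_f^t(D)$ lies in $(0,\infty)$.

Call a representation *regular* if all $t_a>0$ and, for each $|A|\ge2$, the vectors $Q_A-p_f(\cdot,A)$, $f\in F$, are nonzero and not all parallel.

**Theorem 1.** *The following are equivalent:*

*(i) $P$ has a regular LA representation;*

*(ii) for some $t\in(0,1]^X$, the calibration is well-defined and $Q^t=p_\pi$ for some $\pi$.*

*The regular representations are exactly the pairs $(\pi,\eta^t)$ obtained in (ii). If $k\ge2$ and all $t_a>0$, then $(\pi,\eta)$ is regular for almost every $\eta$.*

The last requirement in (ii) is the linear feasibility problem of McFadden and Richter (1990). It remains to ask whether more than one $t$ can pass this test.

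## 3. Frames and Identification

### 3.1. Identification

The dataset has $kn2^{n-1}$ free coordinates, and $(p_\pi,\eta)$ has $n2^{n-1}+k(2^n-1)$. The former number is the larger one when
$$(k-1)\,n2^{n-1}>k\,(2^n-1).\tag{3}$$
This never holds for $n=1$. Otherwise it holds exactly from the following values of $k$ onward.

| Items $n$ | 2 | 3 | 4 or more |
|---|---|---|---|
| Frames $k$ | 5 | 3 | 2 |

**Definition 4 (Pairwise heterogeneity).** The distribution $\pi$ is *pairwise heterogeneous* if $p_\pi(a,\{a,b\})>0$ for all distinct $a,b\in X$.

This condition allows a dominated default but does not require one. In the main result, "almost every" refers to Lebesgue measure.

**Theorem 2 (Identification).**

*(i) If (3) holds, then almost every $(\pi,\eta)$ is identified.*

*(ii) If (3) holds and $k\ge3$, then for every pairwise heterogeneous $\pi$, the pair $(\pi,\eta)$ is identified for almost every $\eta$.*

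*(iii) If (3) fails, then there is a nonempty open set of pairs $(\pi,\eta)$ that are not identified. Unless $(n,k)=(2,4)$, almost no pair is identified.*

Identification in (i) and (ii) is global. The competing representation need not be generic, heterogeneous, or close to the true one.

Two examples show that neither genericity nor heterogeneity can be dropped. Fix $c\in X$ and a small $z>0$, and let $\lambda_f=1/(1-z\eta_f(c))$. For each $D\ni c$, replace $\eta_f(D)Q_D$ by
$$\eta'_f(D)Q'_D=\lambda_f\big[\eta_f(D)Q_D+z\,\eta_f(c)\,\eta_f(D\setminus c)\,Q_{D\setminus c}\big].\tag{4}$$
For $A\ni c$, this multiplies the numerator and denominator of (1) by $\lambda_f$. It therefore gives a second representation whenever $Q'$ is independent of $f$ and equals some $p_{\pi'}$.

**Example 1 (Item-by-item salience).** Let $\eta_f(D)=\bar\eta(D)\prod_{a\in D}h_f(a)$. This includes the model of Manzini and Mariotti (2014) with frame-dependent consideration probabilities. Then $Q'$ in (4) is independent of $f$. By Lemma 1, no such pair with full-support $\pi$ is identified, whatever $k$ is.

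**Example 2 (A single preference).** Let all DMs share one order, with $o$ last and $c$ second to last. Then (4) changes only $Q_c$. The new rule is generated by letting a fraction $z/(1+z)$ of DMs swap $c$ and $o$. Identification fails for every $\eta$ and every $k$.

### 3.2. A Closed Form with Five Frames

Fix $a\ne b$. Put $y_a^f=p_f(a,\{a\})$, $w^f=y_a^fy_b^f$, and
$$Y^f=(1,y^f_a,y^f_b),\qquad P^f=\big(1,p_f(a,ab),p_f(b,ab)\big).$$
Let $C$ be the observable $k\times6$ matrix with rows $(Y^f\times P^f,\,-w^fP^f)$, where $\times$ is the cross product.

**Proposition 1.** *Let $(\pi,\eta)$ represent $P$, with $\pi$ pairwise heterogeneous. If $C$ has rank five, its kernel is spanned by a vector $(1,q_a,q_b,N_0,N_a,N_b)$, and*
$$t_a=\frac{2q_a}{1+N_0+\sqrt{1+N_0^2+2q_aN_a-2q_bN_b}}.$$
*If $k\ge5$, the rank is five for almost every $\eta$.*

### 3.3. Elimination by Aspects

In the EBA model (Tversky, 1972; Aguiar, 2017), $\eta_f$ is a probability distribution on $2^X$. A DM draws $D$ from $\eta_f$ and considers $D\cap A$. The number of parameters is the same as under LA, but the conclusion is the opposite. For any choice rule $p$ and $a\in A$, define
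$$\hat p(a,A)=\sum_{D:\,a\in D\subseteq A}(-1)^{|D|-1}p(a,D).$$

**Proposition 2.** *The pair $(\pi,\eta)$ generates $P$ under EBA if and only if*
$$\hat p_f(a,A)=\hat p_\pi(a,A)\sum_{D\supseteq A}\eta_f(D)\qquad\text{for all }f\text{ and }a\in A\subseteq X.$$
*If $\pi$ has full support, then $(\pi,\eta)$ is not identified, for any $\eta$, $n$ and $k$.*

ABKK leave open whether EBA fits their experiment when the default is not dominated. Proposition 2 gives necessary conditions that do not involve the rank of the default: $\hat p_f(a,A)\hat p_g(b,A)=\hat p_f(b,A)\hat p_g(a,A)$. I have not tested them on the data.

## 4. Conclusion

Under logit attention, frame variation can replace the dominated default, and (3) says exactly how much variation is needed for generic identification. Under elimination by aspects it cannot. Two questions remain open. One is whether the two-frame result holds for every pairwise heterogeneous $\pi$, rather than for almost every $\pi$. The other is the threshold when no option is always considered.

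## Appendix A. Proofs

### A.1. Proofs of Lemma 1 and Proposition 2

By inclusion–exclusion,
$$\hat p_\pi(a,A)=\pi(a\succ o\text{ and }a\text{ is worst in }A).\tag{5}$$
The map $p\mapsto\hat p$ is linear and triangular, hence invertible.

Suppose $c_0+\sum c(a,A)\hat p_\pi(a,A)=0$ for all $\pi$. An order with $o$ first gives $c_0=0$. Next take an order in which exactly the items of $A$ precede $o$, with $a$ last among them. By induction on $|A|$, it gives $c(a,A)=0$. So $\pi\mapsto p_\pi$ maps the affine hull of the simplex onto $\mathbb R^{n2^{n-1}}$, which proves Lemma 1.

Under EBA, a DM who draws $D$ acts like a fully attentive DM whose order has $X\setminus D$ moved below $o$. The event in (5) holds for the modified order exactly when $A\subseteq D$ and it holds for the original order. This proves the equivalence in Proposition 2.

For the last claim, replace each $\eta_f$ by its mixture with the point mass at $\emptyset$, giving the latter weight $\varepsilon$. Divide each $p_\pi(a,D)$, $a\in D$, by $1-\varepsilon$. The data are unchanged, and for small $\varepsilon$ the new rule equals some $p_{\pi'}$ by Lemma 1. ∎

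### A.2. Proof of Theorem 1

Let $W_A=\mathbb R^{A\cup\{o\}}$, viewed as a subspace of $\mathbb R^{X\cup\{o\}}$. Define
$$R_A^f=\sum_{D\subsetneq A}\eta_f(D)Q_D,\qquad U^f_A=R_A^f+\eta_f(A)Q_A.$$
Equation (1) says $U^f_A=|U^f_A|\,p_f(\cdot,A)$. For singletons this is the formula in Definition 3. For larger menus it is (2) with $\omega_f=1/\eta_f(A)$.

At such a solution, the vector multiplying $\omega_f$ in (2) is a nonzero multiple of $Q_A-p_f(\cdot,A)$. The solution is therefore unique exactly when these vectors are nonzero and not all parallel. Induction on $|A|$ gives the equivalence and the description of the regular representations.

Now let all $t_a>0$. For almost every $\eta$,
$$R^f_A,\ R^g_A,\ Q_A\ \text{ are linearly independent whenever }|A|\ge2,\ f\ne g.\tag{6}$$
Indeed, $Q_\emptyset$ and $(Q_a)_{a\in A}$ form a basis of $W_A$. As the singleton indices vary, $R_A^f$ and $R_A^g$ range independently over sets that span $W_A$, which has dimension at least three. So some $3\times3$ minor is a nonzero polynomial in $\eta$. Finally, (6) implies regularity. ∎

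### A.3. Preliminaries for Theorem 2

Let $(\pi,\eta)$ be the true parameter, with all $t_a>0$. Let $(\pi',\eta')$ represent the same data, and mark its objects with primes. Then all $t'_a>0$, and $U'^f_A=\lambda_A^fU_A^f$ for some $\lambda_A^f>0$. Equivalently,
$$\eta'_f(A)Q'_A=\lambda^f_A\big(R^f_A+\eta_f(A)Q_A\big)-R'^f_A.\tag{7}$$

Let $\Sigma=\{a:t'_a\ne t_a\}$. Call a pair *moved* if it meets $\Sigma$. If $\Sigma=\emptyset$ and (6) holds, both representations solve the same uniquely solvable systems (2), so $\eta'=\eta$ and $p_{\pi'}=p_\pi$. For parts (i) and (ii) it therefore suffices to show that $\Sigma=\emptyset$.

**Pairs.** For $B=ab$, write vectors of $W_B$ in the coordinates (sum of entries, $a$-entry, $b$-entry). Put
$$Q_B=(1,q_a,q_b),\qquad s_a=1/t_a,\qquad T=(s_as_b,\,s_b,\,s_a).$$
With the notation of Section 3.2, $1+\eta_f(a)=1/(1-s_ay^f_a)$, and so
$$R^f_B=(1+\eta_f(a))(1+\eta_f(b))\,\tilde R^f,\qquad \tilde R^f=Y^f-w^fT.\tag{8}$$
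Since $Y^f$ and $w^f>0$ are observed, $\tilde R'^f=\tilde R^f-w^f(T'-T)$.

**Lemma 2.** *Let $B=ab$.*

*(i) If $R'^f_B$ is parallel to $R^f_B$ for some $f$, then $B$ is not moved.*

*(ii) If (6) holds, $q_aq_b>0$ and $Q'_B=Q_B$, then $B$ is not moved.*

*(iii) Suppose $\eta_f(a)\ne\eta_g(a)$, $\eta_f(b)\ne\eta_g(b)$ and $R'^g_B\in\operatorname{span}(R^f_B,R^g_B)$. Then $t'_b$ is a rational function of $t'_a$ and the true singleton parameters. Moreover, $t'_a=t_a$ if and only if $t'_b=t_b$.*

*Proof.* (i) Put $u=1-s_ay_a^f>0$ and $v=1-s_by^f_b>0$. Then $\tilde R^f=(u+v-uv,\ y_a^fv,\ y^f_bu)$. If $\tilde R'^f=\gamma\tilde R^f$, the last two coordinates give $u'=\gamma u$ and $v'=\gamma v$. The first then gives $\gamma^2=\gamma$, so $\gamma=1$.

(ii) By (7) and (8), $T'-T\in\operatorname{span}(R^f_B,Q_B)$ for every $f$. By (6), $T'-T=\gamma Q_B$ for some $\gamma$. Thus
$$s'_a=s_a+\gamma q_b,\qquad s'_b=s_b+\gamma q_a,\qquad s'_as'_b=s_as_b+\gamma.$$
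If $\gamma\ne0$, these imply
$$s_aq_a+s_bq_b=1-\gamma q_aq_b,\qquad s'_aq_a+s'_bq_b=1+\gamma q_aq_b.$$
Both left sides are at least one, because random utility implies $q_a+q_b\ge\max(t_a,t_b)$, and likewise for $t'$. This contradicts $\gamma q_aq_b\neq 0$.

(iii) With $\delta_a=s'_a-s_a$,
$$T'-T=\delta_a\delta_bQ_\emptyset+\delta_bs_aQ_a+\delta_as_bQ_b.$$
This vector lies in $\operatorname{span}(R^f_B,R^g_B)$. Taking its determinant with $R_B^f,R_B^g$ gives $c_0\delta_a\delta_b+c_a\delta_b+c_b\delta_a=0$. Here $c_a$ is a nonzero multiple of $\eta_f(b)-\eta_g(b)$, and $c_b$ is a nonzero multiple of $\eta_f(a)-\eta_g(a)$. Hence $c_0\delta_a+c_a\ne0$ and $\delta_b=-c_b\delta_a/(c_0\delta_a+c_a)$. ∎

Parts (i) and (iii) use only (8).

**Generic parameters.** There are two cases.

- If $k\ge3$, fix a pairwise heterogeneous $\pi$ and let $K_0=\mathbb Q(p_\pi)$. Assume that the numbers $\eta_f(D)$, $D\ne\emptyset$, are algebraically independent over $K_0$. Put $d(D)=k$.
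- If $k=2$, let $K_0=\mathbb Q$. Assume that the numbers $\eta_f(D)$, $D\neq\emptyset$, and $p_\pi(a,D)$, $a\in D$, are jointly algebraically independent. Put $d(D)=|D|+2$.

Each assumption excludes only a null set, because $K_0$ is countable and Lemma 1 applies. A rational function over $K_0$ that is nonzero at some value of the free parameters is nonzero at the true value. In particular, (6) holds.

**Losses.** List the nonempty menus in order of increasing size. The order within each size will be chosen later. Starting from $K_0$, adjoin for each menu $D$ in turn the entries of $Q_D,Q'_D$ and all $\eta_f(D),\eta'_f(D)$. If this step takes the field $K$ to $K^+$, define
$$\operatorname{loss}(D)=d(D)-\operatorname{trdeg}(K^+/K).$$
The vectors $R^f_D$ and $R'^f_D$ have entries in $K$, and $\lambda^f_D\in K^+$.

The final field contains $\sum_Dd(D)$ numbers that are algebraically independent over $K_0$, so the total loss is at most zero. The singletons have total loss $-r$, where $r$ is the transcendence degree of $(t'_a)_a$ over $K_0$ and the true singleton parameters. Therefore
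$$\sum_{|D|\ge2}\operatorname{loss}(D)\le r\le|\Sigma|.\tag{9}$$
The next two subsections contradict (9) when $\Sigma\ne\emptyset$.

### A.4. Proof of Theorem 2(ii)

**Lemma 3.** *Let $k\ge3$ and $|A|\ge2$. Then $\operatorname{loss}(A)\ge0$. If $Q'_A\ne Q_A$, then $\operatorname{loss}(A)\ge k-2$, and $K^+=K(\lambda^f_A,\eta_f(A))$ for some frame $f$.*

*Proof.* Drop $A$ from the notation and write (7) as
$$R'^f=\lambda^fR^f+\lambda^f\eta_fQ-\eta'_fQ'.$$
If $Q'=Q$, then $\lambda^f$ and $\lambda^f\eta_f-\eta'_f$ lie in $K$. So $K^+$ is generated by the $k$ numbers $\eta_f$.

Let $Q'\ne Q$. By (6), $Q'$ lies in $\operatorname{span}(R^f,Q)$ for at most one frame, which I call exceptional. For every other frame, $R^f,Q,Q'$ are independent, so $\lambda^f,\eta_f,\eta'_f\in K(Q')$.

If no frame is exceptional, then $K^+=K(Q')$. Its transcendence degree is at most two, since $Q'\in\operatorname{span}(R^f,Q,R'^f)$ and $|Q'|=1$. If $g$ is exceptional, then $Q'$ has transcendence degree at most one and $K^+=K(Q',\eta'_g)$. In both cases the loss is at least $k-2$.

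Finally, $(\lambda^f,\eta_f)$ determines $\eta'_f$ and $Q'$ through (7). For the last claim, take $f$ to be the exceptional frame if there is one, and any frame otherwise. ∎

Suppose $m=|\Sigma|\ge1$. By Lemmas 2(ii) and 3, every moved pair loses at least $k-2$. So (9) gives
$$(k-2)\Big[m(n-m)+\tbinom m2\Big]\le m,\qquad\text{that is,}\qquad (k-2)\Big(n-\frac{m+1}2\Big)\le1.$$
Under (3) and $k\geq 3$, this is possible only if $n=k=m=3$. In that case each pair loses exactly one and $X$ loses nothing. Hence $Q'_X=Q_X$.

Let $B=X\setminus c$ be the last pair, and $K$ the field before it is adjoined. This step has transcendence degree two. By Lemma 3, $\lambda^f_B$ and $\eta_f(B)$ are algebraically independent over $K$ for some $f$. Since $Q'_X=Q_X$,
$$R'^f_X=\lambda^f_BU^f_B+\sum_{c\in D\subsetneq X}\eta'_f(D)Q'_D\ \in\ \operatorname{span}(R^f_X,Q_X).$$
The sum and the vectors $U_B^f,R_X^f,Q_X$ have entries in $K(\eta_f(B))$, over which $\lambda^f_B$ is transcendental. So $U^f_B,R^f_X,Q_X$ are linearly dependent.

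This statement involves only true parameters, so it holds identically in $\eta_f$. Set $\eta_f(D)=0$ for $|D|\ge2$. Then $U^f_B,Q_c,Q_X$ are dependent as $U^f_B$ ranges over a set spanning the three-dimensional space $W_B$. This forces $Q_X=Q_c$, so no item of $B$ is ever ranked first. But for $a\in B$, the event that $a$ beats both $c$ and $o$ has positive probability, and on this event an item of $B$ is first. This contradiction proves (ii). ∎

### A.5. Proof of Theorem 2(i)

For $k\ge3$, almost every $(\pi,\eta)$ satisfies the assumptions used in A.4. So let $k=2$ and $n\ge4$. Restricting both representations to four-element subsets of $X$, we may assume $n=4$.

For each menu, write $U,V$ for $U^1,U^2$, write $R,S$ for $R^1,R^2$, and write $\lambda,\mu$ for $\lambda^1,\lambda^2$. Put
$$M=\eta_1Q,\qquad h=\eta_2/\eta_1,\qquad \kappa=\eta'_1/\eta'_2.$$
Then $U=R+M$ and $V=S+hM$. The entries of all $M_D$ and $h_D$, $D\ne\emptyset$, are algebraically independent. Equation (7) gives
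$$\lambda U-R'=\kappa(\mu V-S'),\tag{10}$$
or equivalently
$$(\lambda-\kappa\mu h)M=R'-\lambda R-\kappa(S'-\mu S).\tag{11}$$
Each step has $K^+=K(M,h,\lambda,\mu,\kappa)$.

A menu with at least two items has *type I* if $\lambda\ne\kappa\mu h$. Otherwise $R,S,R',S'$ are dependent. The menu then has *type II* if they span three dimensions, and *type III* if they span two. Since $M\notin\operatorname{span}(R,S)$, type III is equivalent to $R',S'\in\operatorname{span}(R,S)$. Types do not depend on the order of the menus.

Call a pair *free* if the four coordinates of $(M,h)$ are algebraically independent over $K$.

**Lemma 4.**

*(i) The loss of $A$ is at least $|A|-2$ in type I, at least one in type II, and at least zero in type III.*

*(ii) A pair with loss zero is free.*

*(iii) A free pair with $\lambda\in K$ or $\mu\in K$ is not moved.*

*Proof.* (i) In type I, (11) gives $K^+=K(\lambda,\mu,\kappa,h)$. In type II, the linear relation among $R,S,R',S'$ is unique up to scale. So $\lambda,\mu,\kappa$ and $h=\lambda/(\kappa\mu)$ lie in $K$, and $K^+=K(M)$. In type III, comparing coefficients of $R$ and $S$ in (11) gives $\lambda,\mu,h\in K(\kappa)$, so $K^+=K(M,\kappa)$. The bounds follow because $M$ has $|A|+1$ coordinates.

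(ii) If $U,V,S'$ are independent, (10) gives $K^+=K(M,h)$, and the claim follows.

Otherwise $S'$, and hence $R'$, lies in $\operatorname{span}(U,V)$. The vectors $R',S'$ are independent, because $\eta_1(a)\ne\eta_2(a)$ implies $\eta'_1(a)\ne\eta_2'(a)$. Their normal $\nu$ has entries in $K$ and satisfies $\nu\cdot(R+M)=\nu\cdot(S+hM)=0$. By (6), $\nu\cdot M\ne0$. Thus $\nu\cdot M$ and $h$ lie in $K$. Since $K^+=K(M,h,\kappa)$, the loss is at least one.

(iii) Let $\lambda\in K$. By (10), $\det(\lambda R-R'+\lambda M,\ S+hM,\ S')=0$. This holds identically in $(M,h)$. The part linear in $M$ at $h=0$ shows that $S'$ is parallel to $S$. Apply Lemma 2(i). The case $\mu\in K$ is symmetric. ∎

A menu of type III need not lose anything itself. The next lemma shows that it forces losses on its subsets.

**Lemma 5.** *Let $A$ have type III, with $|A|\ge3$, and let $B=A\setminus c$ be its last proper subset in the list.*

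*(i) If $B$ is a moved pair, then $\operatorname{loss}(B)\ge1$.*

*(ii) If $B$ is a triple of type I, then $\operatorname{loss}(B)\ge2$.*

*(iii) Let $A=abc$. Suppose that $ac$ and $ab$ are moved, are adjoined consecutively after $bc$, and have total loss at most one. Then both have type III.*

*Proof.* Symbols without subscripts refer to $B$, and $K$ is the field just before $B$. Write
$$R_A=U+R^c,\quad S_A=V+S^c,\quad R'_A=\lambda U+R'^c,\quad S'_A=\mu V+S'^c.$$
The superscript $c$ denotes the sum over the sets $D$ with $c\in D\subsetneq A$. These four sums have entries in $K$. Choose $\phi,\alpha,\beta\in K$ so that
$$Z=S^c-\phi R^c,\qquad G=R'^c-\alpha R^c,\qquad H=S'^c-\beta S^c$$
have zero $c$-entry. Then $\phi>0$ and $Z,G,H\in W_B$.

We have $Z=\sum_{c\in D\subsetneq A}(h_D-\phi)M_D$. For $a\in B$, the $a$- and $o$-entries of $M_{ac}$ do not enter $\phi,U,V,R,S$. Varying them makes $Z$ an arbitrary vector of $W_B$. By genericity,
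$$U,V,Z\ \text{ are independent, and so are }\ R,S,Z.\tag{12}$$

The line $\operatorname{span}(R_A,S_A)\cap W_B$ is spanned by $L=V-\phi U+Z$. Since $A$ has type III, this line contains $R'_A-\alpha R_A$ and $S'_A-\beta S_A$. That is,
$$G+(\lambda-\alpha)U\in\operatorname{span}(L),\qquad H+(\mu-\beta)V\in\operatorname{span}(L).\tag{13}$$
By (12), these relations determine $\lambda$ and $\mu$, and (10) then determines $\kappa$. So $K^+=K(M,h)$. Also, $G=0$ implies $\lambda=\alpha\in K$.

Define
$$E=Z+S-hR,\qquad \tilde E=h(Z-\phi R)+\phi S.$$
Then $L=(h-\phi)U+E$ and $hL=(h-\phi)V+\tilde E$. Hence $U,E$ are independent, $V,\tilde E$ are independent, and
$$G\wedge U\wedge E=0,\qquad H\wedge V\wedge\tilde E=0.\tag{14}$$
By (12), if $h$ is transcendental over $K$, then neither $E$ nor $\tilde E$ is parallel to a nonzero vector with entries in $K$.

(i) Suppose the loss is zero, so $B$ is free. The first equation in (14) holds identically in $U$, so $G\wedge E=0$ and $G=0$. Then $\lambda\in K$, contradicting Lemma 4(iii).

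(ii) Suppose the loss is one. Then $\lambda,\mu,\kappa,h$ are algebraically independent over $K$, so $G\ne0$. By (14), $U$ lies in the plane $\operatorname{span}(G,E)$, which is defined over $K(h)$. So $K(M,h)$ has transcendence degree at most three. This is a contradiction, since $d(B)=5$.

(iii) By (i), $B=ab$ loses exactly one and $ac$ loses zero. Swapping the two pairs leaves their total loss unchanged, so $ab$ also loses zero when it comes first. Therefore neither pair has type II.

I first show that $G\ne0$. Let $K^-$ be the field before $ac$, over which $ac$ is free. Suppose $R'^c=\alpha R^c$. The $b$-entries of both sides come from $bc$ alone, so $\alpha\in K^-$. It follows that $(\lambda_{ac}-\alpha)U_{ac}$ has entries in $K^-$. Freeness forces $\lambda_{ac}=\alpha\in K^-$, contradicting Lemma 4(iii). In the same way, $H\ne0$.

Now $(M,h)$ has transcendence degree three over $K$. Suppose $h$ is transcendental. By (14),
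$$U\in\Pi=\operatorname{span}(G,E),\qquad V=hU+(S-hR)\in\tilde\Pi=\operatorname{span}(H,\tilde E).$$
Both planes are defined over $K(h)$, and $U$ has transcendence degree two over $K(h)$. Hence $hu+(S-hR)\in\tilde\Pi$ for every $u\in\Pi$. So $\Pi=\tilde\Pi$, and this plane contains $S-hR$. It then contains $U$, $V$ and $Z=E-(S-hR)$, contradicting (12).

Thus $h$ is algebraic over $K$, and the three coordinates of $M$ are algebraically independent over $K(h)$. By (14), $G=\gamma E$ and $H=\tilde\gamma\tilde E$ with $\gamma,\tilde\gamma\in K(h)$. By (13),
$$\lambda=\alpha+\gamma(h-\phi),\qquad \mu=\beta+\tilde\gamma(h-\phi).$$
If $B$ had type I, then (11) would put the entries of $M$ in $K(h,\kappa)$, which has transcendence degree at most one. So $B$ has type III. By symmetry, so does $ac$. ∎

**Lemma 6.** *If $r=4$ and every pair is free, then every triple has type I.*

*Proof.* Let $A=abc$. For a free pair, $\det(U,V,S')$ and $\det(U,V,R')$ are nonzero polynomials in $(M,h)$. So Cramer's rule in (10) gives $\lambda$ and $\mu$ as rational functions. By inclusion–exclusion,
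$$R'_A=\sum_{B\subset A,\,|B|=2}\lambda_BU_B-\sum_{x\in A}\lambda_xU_x+U_\emptyset,$$
and similarly for $S'_A$.

Hence $\det(R_A,S_A,R'_A,S'_A)$ is a rational function of $t'$ and of the true parameters of singletons and pairs. These arguments are algebraically independent. It suffices to find one point at which the function is defined and nonzero.

Take generic true singleton parameters, $t'_a=t_a$, $t'_b=t_b$, and $t'_c\ne t_c$ close to $t_c$. Take $M_{bc}=0$, and take the parameters of $ac$ and $ab$ algebraically independent over all of these. The three pairs behave as follows.

- For $ab$, we have $R'=R$ and $S'=S$, so $\lambda_{ab}=\mu_{ab}=1$.
- For $bc$, we have $U=R$ and $V=S$. The two determinants above are nonzero by Lemma 2(iii). By (8), both $\lambda_cR-R'$ and $\mu_cS-S'$ are nonzero multiples of $T'-T$. So $\lambda_{bc}=\lambda_c$ and $\mu_{bc}=\mu_c$.
- For $ac$, the argument of Lemma 4(iii) gives $\lambda_{ac}\ne1$ and $\mu_{ac}\ne\mu_c$.

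The vectors $M_{ab},M_b,U_{ac},V_{ac}$ form a basis of $W_A$. Indeed, the last three are independent and their span is not $W_{ab}$, while $M_{ab}$ is generic in $W_{ab}$. In this basis, $R_A,S_A,R'_A,S'_A$ are the rows of
$$\begin{pmatrix}1&1&1&0\\ h_{ab}&h_b&0&1\\ 1&\lambda_c&\lambda_{ac}&0\\ h_{ab}&\mu_ch_b&0&\mu_{ac}\end{pmatrix}.$$
Up to sign, the determinant is
$$h_b(1-\lambda_{ac})(\mu_c-\mu_{ac})-h_{ab}(\lambda_c-\lambda_{ac})(1-\mu_{ac}).$$
The first term is nonzero, and $h_{ab}$ is transcendental over the other quantities. So the determinant is nonzero. ∎

**Completion of the proof.** Suppose $\Sigma\ne\emptyset$, and write $X=\{a,b,c,e\}$. List the pairs as
$$ce,\ \ ae,\ \ ac,\ \ be,\ \ bc,\ \ ab.$$
The triples $ace$, $bce$ and $abc$ have last pairs $ac$, $bc$ and $ab$, respectively. By Lemma 4(i), all losses in (9) are nonnegative, and a menu with at least three items loses at least one unless it has type III.

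*Case 1: $r\le2$.* Label the items so that $a\in\Sigma$, and also $b\in\Sigma$ if $|\Sigma|\ge2$. By Lemma 5(i), if one of the three triples above has a moved last pair, then the triple or that pair loses at least one. The total loss is thus at least two if $|\Sigma|=1$, and at least three otherwise. This contradicts (9).

*Case 2: $r\ge3$, and $j\ge1$ triples have type III.* Every pair is moved. Two pairs of type III cannot share an item, since Lemma 2(iii) would then give $r\le2$.

Label the items so that the triples of type III are the first $j$ among $ace,bce,abc,abe$. By Lemma 5(iii), $ae$ and $ac$ together lose at least two. If $j\ge2$, so do $be$ and $bc$. If $j\ge3$, then $ab$ loses at least one by Lemma 5(i). The other $4-j$ triples lose at least one each. For $j=1,2,3,4$, the total is at least $5,6,6,5$, respectively. This exceeds $r$.

*Case 3: no triple has type III.* The triples lose at least four in total. By (9), $r=4$, each triple loses exactly one, and the pairs and $X$ lose nothing. So $X$ has type III, and all pairs are free. By Lemma 6 the last triple has type I. By Lemma 5(ii) it loses at least two, a contradiction.

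Hence $\Sigma=\emptyset$. ∎

### A.6. Proof of Theorem 2(iii)

The two sides of (3) are equal only at $(n,k)=(2,4)$. In all other cases in which (3) fails, the rational map $(p_\pi,\eta)\mapsto P$ has a domain of larger dimension than its target. Its derivative has constant rank on an open set of full measure. By the constant rank theorem, each point of that set lies on a fiber of positive dimension. Lemma 1 then gives the claim.

Let $(n,k)=(2,4)$, and take $p_\pi$ in the interior of its polytope. Use the coordinates $s$, $Q=Q_X$, $y^f$ and
$$\sigma_f=\frac{\eta_f(X)}{(1+\eta_f(a))(1+\eta_f(b))}.$$
By (8), the data consist of $y^f$ and the direction of $\tilde R^f+\sigma_fQ$, for each $f$. Both the parameters and the data have dimension 16.

*A condition for a nonsingular derivative.* Let bars denote classes modulo $Q$. A vector in the kernel of the derivative has $dy^f=0$ and
$$\overline{\tilde R^f}\wedge\big(\sigma_f\,\overline{dQ}-w^f\,\overline{dT}\big)=0\qquad\text{for all }f.$$
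If the four tensors $\overline{\tilde R^f}\otimes(\sigma_f,w^f)\in\mathbb R^2\otimes\mathbb R^2$ are independent, then $\overline{dQ}=\overline{dT}=0$. At interior points,
$$\det(\partial T/\partial s_a,\ \partial T/\partial s_b,\ Q)=s_aq_a+s_bq_b-1>0.\tag{15}$$
So $ds=0$ and $dQ=0$, and then $d\sigma_f=0$. Independence of the four tensors therefore makes the derivative nonsingular.

*Two parameters with the same data.* Let $\Omega$ be the set of interior $(s,Q,s',Q',y)$ such that $\tilde R,Q,Q'$ are independent and
$$\tilde R'+\sigma'Q'=\lambda(\tilde R+\sigma Q)$$
for some positive $\lambda,\sigma,\sigma'$. This set is open. To see that it is nonempty, start from any interior $(s,Q,y)$ and any $\sigma>0$. By (15), there is $s'$ arbitrarily close to $s$ with $\tilde R'\notin\operatorname{span}(\tilde R,Q)$. Then take $\sigma'Q'=\tilde R+\sigma Q-\tilde R'$.

Four points of $\Omega$ with a common $(s,Q,s',Q')$ give two distinct parameters with the same data. On $\Omega$,
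$$\sigma'=-\frac{\det(\tilde R,Q,\tilde R')}{\det(\tilde R,Q,Q')}.$$
So the determinant of the four primed tensors is a rational function of $(s,Q,s',Q',y^1,\dots,y^4)$, unchanged when $Q$ is rescaled. At the formal values $s=(0,0)$, $Q=(0,1,0)$, $s'=(1,1)$, $Q'=(1,0,0)$, the primed tensor is
$$\big(y_a(1-y_b),\ y_b(1-y_a)\big)\otimes y_a\,(y_b-1,\ y_b).$$
Its four entries are linearly independent polynomials. So the determinant is not identically zero.

We can therefore choose the two parameters so that the derivative at the primed one is nonsingular. By the inverse function theorem, every parameter near the unprimed one has the same data as some parameter near the primed one. ∎

### A.7. Proof of Proposition 1

Write $Q=Q_{ab}$. By (8), $\det(Q,\,Y^f-w^fT,\,P^f)=0$ for every $f$. This says that $(Q,N)$ lies in the kernel of $C$, where $N=Q\times T$.

Put $\alpha=s_aq_a$ and $\beta=s_bq_b$. Then
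$$N_0=\alpha-\beta,\qquad q_aN_a=\alpha\beta-\alpha,\qquad q_bN_b=\beta-\alpha\beta.$$
The expression under the square root is $(\alpha+\beta-1)^2$. As in Lemma 2(ii), $\alpha+\beta\ge1$. So the denominator is $2\alpha$, which proves the formula.

For the rank, note that a row is linear in $P^f$, and $P^f$ is proportional to $\tilde R^f+\sigma Q$ with $\sigma>0$ arbitrary. As $\eta_f$ varies, the span of the possible rows therefore contains
$$w(T\times\tilde R,\,-\tilde R)\qquad\text{and}\qquad(\tilde R\times Q,\,0)+w(T\times Q,\,-Q).$$
The vectors $\tilde R$ span $\mathbb R^3$. So the first family spans three dimensions and the second adds two more. For $k\ge5$, some $5\times5$ minor of $C$ is thus a nonzero rational function of $\eta$. ∎
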